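\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Ll}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{On the Local Minima of Wasserstein Generative Models\\ for Distributions on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical guarantees for Wasserstein generative models on manifolds concern a global minimizer of a nonconvex loss. We prove that, for the gated generators used in this theory, local minimizers are as good. Let the data have a density bounded above and below on a connected $d$-dimensional manifold in $\R^D$. Train a generator with $N$ ReLU branches on the exact quadratic Wasserstein loss, with a weight penalty of constant strength. Then every local minimum has Wasserstein-$\infty$ error $O(N^{-1/d})$, and its objective is within a constant factor of the infimum. Given $n$ samples, a local descent from any initialization attains the rate $n^{-1/d}$, up to logarithms, in polynomially many moves. No constant depends on $D$. Without the penalty, there are local minima of constant error at every network size. As a special case, every local minimum of uniform Wasserstein quantization is optimal up to a constant factor.
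\end{abstract}

\section{Introduction}

A generative network $g_\theta$ turns a latent distribution $\rho$ into a model $(g_\theta)_\sharp\rho$ of the data distribution $Q$. Wasserstein generative models \cite{ACB} fit it to the empirical distribution $Q_n$ of $n$ samples by solving
\begin{equation}\label{erm}
\min_\theta\ W_p\big((g_\theta)_\sharp\rho,\,Q_n\big).
\end{equation}
Dahal, Havrilla, Chen, Zhao and Liao \cite{DHCZL} studied \eqref{erm} with $p=1$, for densities bounded above and below on a $d$-dimensional manifold in $\R^D$. They used one latent coordinate as a gate that selects among local generators:
\begin{equation}\label{gated}
g_\theta(z)=\sum_{j=1}^N \mathbf 1_{I_j}(z_1)\,h_j(z_{2:d+1}),\qquad z\in[0,1]^{d+1},
\end{equation}
where the intervals $I_j$ partition $[0,1]$. They showed that some ReLU network of width $O(D\epsilon^{-d/\alpha})$, with $\alpha\in(0,1)$, has error $\epsilon$. They also showed that a global minimizer of \eqref{erm} converges at rate $n^{-1/(d+\delta)}$ for every $\delta>0$.

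Training, however, is local, and the loss is neither convex nor smooth. It has critical points of large error even when all the $h_j$ are constant \cite{MSS}. The known rates therefore describe a network that training might never reach. This raises two questions.

\begin{description}
\item[Q1:] \emph{Does every local minimum of the Wasserstein loss approximate $Q$ at the rate set by the intrinsic dimension?}
\item[Q2:] \emph{Does local descent on the empirical loss, started anywhere, attain the statistical rate of the global minimizer?}
\end{description}

We answer both positively for the generators \eqref{gated}, trained with $p=2$ and a penalty on the branch weights. Errors are bounded in $W_\infty$, hence in every $W_p$. Theorem \ref{thm:land} shows that every local minimum satisfies
\[
W_\infty\big((g_\theta)_\sharp\rho,Q\big)\le CN^{-1/d}.
\]
Theorem \ref{thm:stat} gives the rate $n^{-1/d}\log^2 n$ for local descent. Both follow from one inequality, which also covers continuous generators with no gate.

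The proof moves one small part of the generator and compares the Kantorovich potentials before and after. If the move does not lower the loss, the change in the potentials is nearly constant along random geodesics of the manifold. A similar statement holds along random segments of the latent cube. Together these force the data assigned to that part to be concentrated. Applied at the scale of the longest transport distance, this shows that no such distance can be large.

\section{Preliminaries}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(x,t)$ for a closed Euclidean ball. The latent law $\rho$ is uniform on $[0,1]^k$. The distance $W_\infty$ is the least essential supremum of $|x-y|$ over all couplings. For a Lipschitz curve $\gamma:[0,1]\to\R^D$, let $\|\gamma\|_*$ be $\sup|\gamma'|$ plus the total variation of $\gamma'$. Summation by parts gives, for any $o,p_0,\dots,p_I\in\R^D$,
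\begin{equation}\label{sbp}
\sum_{i=0}^{I-1}\big\langle p_{i+1}-p_i,\ \gamma(\tfrac{i+1}{I})-\gamma(\tfrac iI)\big\rangle
\le \frac{2\|\gamma\|_*}{I}\max_i|p_i-o|.
\end{equation}
Constants $c,C>0$ depend only on $d$, $k$ and the numbers $\tau,q_\pm$ in Assumptions \ref{asM} and \ref{asQ} below.

\subsection{Riemannian Geometry}

Let $\gamma_{x,y}:[0,1]\to\Mm$ be a minimizing geodesic from $x$ to $y$. For each $x$ it is unique for almost every $y$. Let $\Pi_x$ be the orthogonal projection onto $T_x\Mm$. Our assumptions imply the following standard facts.

\begin{itemize}
\item[(G1)] $Q(B(x,t))\le Ct^d$ for $x\in\R^D$, and $Q(B(y,t))\ge c\min\{t,1\}^d$ for $y\in\Mm$.
\item[(G2)] $\|\gamma_{x,y}\|_*\le C|x-y|$ and $|(y-x)-\Pi_x(y-x)|\le C|x-y|^2$ for $x,y\in\Mm$.
\item[(G3)] For $x\in\Mm$ and $\alpha\in(0,1]$, the image of $Q$ under $y\mapsto\gamma_{x,y}(\alpha)$ is at most $C\alpha^{-d}Q$.
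\item[(G4)] Each $y\in\Mm$ has a chart $\Gamma:B_{\R^d}(0,c)\to\R^D$ with $\Gamma(0)=y$ whose image contains $\Mm\cap B(y,c)$. It satisfies $|\Gamma(w)-\Gamma(w')|\ge|w-w'|$ and $\|D\Gamma\|,\|D^2\Gamma\|\le C$.
\end{itemize}

For a closed manifold, the reach controls the second fundamental form, the injectivity radius and the local graph charts \cite{NSW,AL}. Connectedness and the volume bound $1/q_-$ then control the intrinsic diameter, and (G3) is the Bishop--Gromov Jacobian comparison. For a convex set, geodesics are segments, (G1) and (G3) follow by scaling, and $\Gamma$ parametrizes the affine hull.

\subsection{Optimal Transport Theory}

For a bounded measurable generator $g$ and a distribution $\nu$ on $\Mm$, put
\[
F_\nu(g)=\tfrac12W_2^2(g_\sharp\rho,\nu)=\min_\pi\int\tfrac12|g(z)-y|^2\,d\pi(z,y),
\]
where $\pi$ couples $\rho$ and $\nu$. Let $K$ be the support of $g_\sharp\rho$. By Kantorovich duality \cite[Theorem 5.10]{Vil}, there is a continuous $u:K\to\R$ such that
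\[
F_\nu(g)=\int u\circ g\,d\rho+\int v\,d\nu,\qquad v(y)=\min_{x\in K}\big[\tfrac12|x-y|^2-u(x)\big].
\]
We say that $x\in K$ and $y\in\Mm$ are \emph{in contact} if $x$ attains this minimum. The \emph{slack}
\[
\kappa(z,y)=\tfrac12|g(z)-y|^2-u(g(z))-v(y)
\]
is nonnegative, and it vanishes almost surely under any optimal $\pi$. If $\kappa(z,y)=\kappa(z',y')=0$, then
\begin{equation}\label{cross}
\kappa(z,y')+\kappa(z',y)=\langle g(z)-g(z'),\,y-y'\rangle .
\end{equation}
If $x$ is in contact with $y$, then for every $y'$,
\begin{equation}\label{semi}
v(y')-v(y)\le|x-y|\,|y'-y|+\tfrac12|y'-y|^2 .
\end{equation}
The statistical input is the following consequence of \cite[Theorem 2]{GGHS}.

\begin{proposition}\label{prop:match}
Under Assumptions \ref{asM} and \ref{asQ}, let $\Mm$ have no boundary and let $d\ge2$, $n\ge3$. With probability at least $1-Cn^{-2}$, we have $W_\infty(Q_n,Q)\le Cn^{-1/d}\log n$.
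\end{proposition}

\section{Main Results}

Our assumptions are those of \cite{DHCZL}, with connectedness added and convex sets also allowed.

\begin{assumption}\label{asM}
$\Mm$ lies in the unit ball of $\R^D$. It is either a connected compact smooth $d$-manifold without boundary and with reach at least $\tau>0$, or a $d$-dimensional compact convex set.
\end{assumption}

\begin{assumption}\label{asQ}
$Q$ has a measurable density $q$ with respect to the volume measure of $\Mm$, and $0<q_-\le q\le q_+$.
\end{assumption}

We first isolate the feature of the architecture that the proof uses.

\begin{definition}[Local units]
Functions $\varphi_1,\dots,\varphi_N:[0,1]^k\to[0,1]$ with $\sum_j\varphi_j=1$ are \emph{local units} if there are convex sets $S_j\subseteq[0,1]^k$ of mass $m_j=\rho(S_j)>0$ with the following properties. The function $\varphi_j$ vanishes off $S_j$, is concave on $S_j$, and equals $1$ at some $z_j\in S_j$. It is $4$-Lipschitz in $\alpha\in[0,1]$ along every chord $z+\alpha(z'-z)$ of $S_j$. The \emph{local variation} of a generator is
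\[
s(g)=\max_j\sup_{z,z'\in S_j}\big\|\alpha\mapsto g(z+\alpha(z'-z))\big\|_* .
\]
\end{definition}

The indicators of a partition into convex cells are local units. So are the hat functions of the Freudenthal triangulation of a regular grid. These are rescaled translates of the ReLU network
\[
x\mapsto\big(1-\max\{0,x_1,\dots,x_k\}+\min\{0,x_1,\dots,x_k\}\big)_+ .
\]

For the gated generator \eqref{gated}, take $k=d+1$, intervals $I_j$ of length $1/N$, and $\varphi_j(z)=\mathbf 1_{I_j}(z_1)$. Each branch $h_j$ is a ReLU network with $L$ affine layers and hidden width at most $p$. The parameter $\theta$ collects all weights and biases of all branches. If $A_{j,1},\dots,A_{j,L}$ are the weight matrices of $h_j$, set
\[
\Omega_j=2\sqrt d\,(p+1)^{L-1}\prod_{l=1}^L\|A_{j,l}\|,
\qquad
\Ll_\nu(\theta)=F_\nu(g_\theta)+\frac{\lambda}{2N}\sum_{j=1}^N\Omega_j^2 .
\]
A branch has at most $(p+1)^{L-1}$ affine pieces along a segment, so $s(g_\theta)\le\max_j\Omega_j$.

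\begin{theorem}[Landscape of the Wasserstein Loss]\label{thm:land}
Suppose that Assumptions \ref{asM} and \ref{asQ} hold.
\begin{enumerate}
\item[(a)] Let $\varphi_1,\dots,\varphi_N$ be local units and let $g$ be any generator with $s(g)<\infty$. If, for each $j$, the function $\xi\mapsto F_Q(g+\varphi_j\xi)$ on $\R^D$ has a local minimum at $0$, then
\[
W_\infty(g_\sharp\rho,Q)\le C\Big(\max_jm_j^{1/d}+s(g)\Big).
\]
\item[(b)] There is a constant $\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and all $N,L,p$, every local minimum $\theta$ of $\Ll_Q$ satisfies
\[
W_\infty\big((g_\theta)_\sharp\rho,Q\big)\le CN^{-1/d}
\qquad\text{and}\qquad
\Ll_Q(\theta)\le C\inf\Ll_Q .
\]
\end{enumerate}
\end{theorem}

Part (b) answers \textbf{Q1}: with $O(\epsilon^{-d})$ branches, every local minimum has error at most $\epsilon$. Part (a) involves no penalty and has three further consequences.

\begin{itemize}
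\item \emph{Point clouds.} Constant branches have $s(g)=0$. So every local minimum of $(x_j)\mapsto W_2(\frac1N\sum_j\delta_{x_j},Q)$ has $W_\infty$ error at most $CN^{-1/d}$. By (G1), no $N$-point measure has $W_1$ error below $cN^{-1/d}$.
\item \emph{One shared network.} Let $h$ be a ReLU network on $[0,1]^d$, with $\Omega$ defined as above. Add a trainable bias on each of $N$ equal cubical cells. Every local minimum then has error at most $C(1+\Omega)N^{-1/d}$.
\item \emph{Continuous generators.} For $g=\sum_j\theta_j\varphi_j$ with $N$ hat functions on $[0,1]^d$, every local minimum has error at most $C(1+\mathrm{Lip}(g))N^{-1/d}$.
\end{itemize}

The term $s(g)$ in (a) and the penalty in (b) cannot be dropped.

\begin{proposition}[Bad Minima at Every Size]\label{prop:bad}
There is a distribution $Q$ on an interval, with density between $1/2$ and $1$, for which the unpenalized loss has a local minimum with $W_2^2=1/1575$ in each of the following classes:
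\begin{itemize}
\item gated generators with any number of affine branches;
\item combinations of the hat functions of any regular grid of $[0,1]$;
\item ReLU networks on $[0,1]$ with one hidden layer of any width and all weights trained.
\end{itemize}
\end{proposition}

We turn to \textbf{Q2}. Atomic targets create shallow minima of their own. If $\nu$ is uniform on an $N\times N$ grid in a square, then the $N$ column centres form a locally optimal point cloud with error of order one. Descent must therefore take steps of positive length.

\begin{definition}[Local descent with step $\sigma$]\label{def:descent}
At the current $\theta$, choose an optimal coupling $\pi$. Put $o_j=g_\theta(z_j)$ and $G_j=\int\varphi_j(z)(y-g_\theta(z))\,d\pi$. A \emph{move} changes the last layer of one branch in one of three ways:
\begin{enumerate}
\item add $\sigma G_j/|G_j|$ to $h_j$, if $G_j\ne0$ (a normalized gradient step);
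\item add $\sigma(y-o_j)/|y-o_j|$ to $h_j$, for some $y\ne o_j$ in the support of $\nu$;
\item replace $h_j$ by $o_j+(1-\sigma/\Omega_j)(h_j-o_j)$, if $\Omega_j>\sigma$.
\end{enumerate}
While some move lowers $\Ll_\nu$ by more than $\sigma^2/N$, make any such move. Between moves, any update of $\theta$ that does not increase $\Ll_\nu$ is allowed.
\end{definition}

\begin{theorem}[Statistical Guarantee for Local Descent]\label{thm:stat}
Suppose that Assumptions \ref{asM} and \ref{asQ} hold, that $\Mm$ has no boundary, and that $d\ge2$ and $n\ge3$. There is a constant $C_0$ such that the following holds with probability at least $1-Cn^{-2}$. For all $N,L,p$, all $\lambda\ge\lambda_0$, all $\sigma\ge C_0n^{-1/d}\log^2n$ and every initialization $\theta_0$, local descent on $\Ll_{Q_n}$ stops after at most $N\Ll_{Q_n}(\theta_0)/\sigma^2$ moves, at a parameter $\hat\theta$ with
\[
W_\infty\big((g_{\hat\theta})_\sharp\rho,Q\big)\le C\big(N^{-1/d}+\sigma\big).
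\]
\end{theorem}

Take the smallest $\sigma$ and $N=\lceil n/\log^{2d}n\rceil$, so that there are fewer branches than samples. From any initialization of bounded loss, the error is $O(n^{-1/d}\log^2n)$ after $O(n^{1+2/d})$ moves. Finding a move takes at most $N(n+2)$ evaluations of the loss. As in \cite{DHCZL}, we assume that the transport problem can be solved.

\textbf{Comparison to Related Works.} The guarantees in \cite{DHCZL,SBD,CB,SAL,WNWL} are existence results or concern global minimizers. Theorem \ref{thm:stat} improves the rate of \cite{DHCZL}, in a stronger distance, without global optimization. Wang et al.\ \cite{WNWL} showed that the gate coordinate is unnecessary for approximation. Our results give it a role in optimization.

Among optimization results, \cite{LLDD} treats one-layer generators, and \cite{NYKR} treats very wide generators against a finite random-feature discriminator. Bottou et al.\ \cite{BALO} prove an approximate convexity property of the Wasserstein loss. Chen et al.\ \cite{CTZ} analyse an alternation between transport and regression. None of these gives an intrinsic rate for all local minima of the exact loss.

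The closest work is that of M\'erigot, Santambrogio and Sarrazin \cite{MSS}, who sought to explain why descent succeeds for point clouds despite bad critical points. They proved that one Lloyd step from a $t$-separated cloud gives $W_2^2\lesssim t^{1-D}/N$. This needs no lower bound on the density. It does need a well-spread start, and it yields $W_2\lesssim N^{-1/(2D)}$ at best. Theorem \ref{thm:land} gives the optimal $N^{-1/d}$ at every local minimum.

Several of our tools have precedents. Connectivity of the target controls the curvature of the semi-discrete dual problem in \cite{KMT}. Averaging over geodesics is the idea of the segment inequality \cite{CC}. Step 5 below localizes an $L^\infty$ estimate of the type in \cite{BJR}, and Lemma \ref{lem:osc} is a variant of an estimate in \cite{CDM}.

\section{Proof of Main Results}

\subsection{Proof of the Landscape Bounds in Theorem \ref{thm:land}}

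We treat population and empirical targets together. Fix local units, a distribution $\nu$ on $\Mm$ and a number $\sigma>0$. Let $g$ have $s(g)<\infty$, let $\pi$ be an optimal coupling, and put $o_j=g(z_j)$. Call $(g,\pi)$ \emph{$\sigma$-stable} if, for every $j$,
\begin{itemize}
\item[(S1)] $\big|\int\varphi_j(z)(y-g(z))\,d\pi\big|\le2\sigma m_j$;
\item[(S2)] $F_\nu(g+\sigma\varphi_je)\ge F_\nu(g)-\sigma^2m_j$ for every unit vector $e$ pointing from $o_j$ to a point of the support of $\nu$.
\end{itemize}

\begin{lemma}\label{lem:main}
There is a constant $C_1\ge1$ with the following property. Let $\delta=W_\infty(\nu,Q)$ and $\sigma\ge C_1\delta\log(6/\delta)$, where the right side is $0$ if $\delta=0$. If $(g,\pi)$ is $\sigma$-stable, then
\[
|g(z)-y|\le C_1\Big(\max_jm_j^{1/d}+s(g)+\sigma\Big)\qquad\text{for $\pi$-almost every }(z,y).
\]
\end{lemma}

\begin{proof}
Write $s=s(g)$ and $r=\max_jm_j^{1/d}+s+\sigma$. Since $\delta\le2$, we have $\delta\le\sigma\le r$. Let
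\[
R=\max\{|x-y|:\ x\in K\text{ and }y\in\Mm\text{ are in contact}\}.
\]
It suffices to prove $R\le C_1r$.

By concavity, $\{\varphi_j\ge\epsilon\}$ contains $z_j+(1-\epsilon)(S_j-z_j)$. Hence
\begin{equation}\label{mass}
\rho(\varphi_j\ge\epsilon)\ge(1-\epsilon)^km_j,\qquad \int\varphi_j\,d\rho\ge \frac{m_j}{k+1}.
\end{equation}
The set $g(S_j)$ has diameter at most $s$, so (S1) gives $|g|\le C(1+r)$. This settles the case $r\ge1$. Assume from now on that $r<1$, so that $K$ and $R$ are bounded by constants.

Suppose that $R>C_1r$. We will choose $\eta\in(0,1/2]$ small, put $\epsilon=\eta^{d+1}$, and then choose $C_1$ large in terms of $\eta$. The constants $C$ below depend on neither $\eta$ nor $C_1$.

Glue $\pi$ to an optimal $W_\infty$ coupling. This gives a triple $(Z,Y,P)$ with $(Z,Y)\sim\pi$, $P\sim Q$ and $|Y-P|\le\delta$. To \emph{attach a pair} to a random point $P'$ means to draw $(Z,Y)$ from its conditional law given $P=P'$. If the law of $P'$ is at most $AQ$, then the attached pair has law at most $A\pi$. Almost surely it has zero slack and $|Y-P'|\le\delta$.

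\textbf{Step 1: Perturbing one unit.} Fix $j$, drop it from the notation, and fix a direction $e$ as in (S2). Put $w(y)=\langle e,y-o\rangle$. For $\pi$-almost every $(z,y)$ with $z\in S$, we have $|w(y)|\le|y-o|\le2R$. Steps 1--3 show that
\begin{equation}\label{dir}
\int\varphi(z)\,|w(y)|\,d\pi\le C\epsilon Rm .
\end{equation}
Let $\tilde g=g+\sigma\varphi e$, and let $\tilde\kappa\ge0$ be the slack for $\tilde g$. By duality, (S1) and (S2),
\begin{equation}\label{gap}
\int\tilde\kappa\,d\pi=\int\tfrac12|\tilde g(z)-y|^2\,d\pi-F_\nu(\tilde g)\le 2\sigma^2m+\tfrac12\sigma^2m+\sigma^2m\le4\sigma^2m .
\end{equation}
Expanding the square gives bounded measurable functions $a,b$ with
\begin{equation}\label{diff}
\tilde\kappa(z,y)-\kappa(z,y)=\sigma\big[a(z)+b(y)-\varphi(z)w(y)\big].
\end{equation}

\textbf{Step 2: Paths in the manifold.} We show that $b$ is nearly constant on the data assigned to $S$. Let $\kappa(z,y)=\kappa(z',y')=0$. Subtract \eqref{diff} at $(z,y')$ from \eqref{diff} at $(z,y)$, and use $\tilde\kappa(z,y')\ge0$:
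\[
\sigma(b(y)-b(y'))\le\kappa(z,y')+\tilde\kappa(z,y)+\sigma\varphi(z)|y-y'|.
\]
Exchanging the two pairs and using \eqref{cross}, we obtain
\begin{equation}\label{bstep}
\begin{split}
\sigma|b(y)-b(y')|\le{}&\langle g(z)-g(z'),y-y'\rangle+\tilde\kappa(z,y)+\tilde\kappa(z',y')\\
&+\sigma\big(\varphi(z)+\varphi(z')\big)|y-y'| .
\end{split}
\end{equation}

Let $I=\lceil R/(\epsilon^3\sigma)\rceil$ and $t=R/I$, so that $\epsilon^3\sigma/2\le t\le\epsilon^3\sigma$. For $C_1\ge2\epsilon^{-3}$ we have $t\ge\delta\log(6/\delta)\ge\delta$. Draw $(Z_0,Y_0,P_0)$ from the law of the triple conditioned on $Z\in S$. Fix $y_*\in\Mm\cap B(o,2R)$, and independently draw $W$ from $Q$ conditioned on $B(y_*,R)$. For $1\le i\le I$, put $P_i=\gamma_{P_0,W}(i/I)$ and attach a pair $(Z_i,Y_i)$ using fresh randomness. By (G2), $|Y_{i+1}-Y_i|\le Ct$.

By (G1) and (G3), conditionally on $P_0$, the law of $P_i$ is at most $C(it)^{-d}Q$ and is carried by $B(P_0,Cit)$. The law of $P_0$ is at most $Q/m$. So (G3), applied from the endpoint $W$, bounds the law of $P_i$ by $CQ/m$ when $i\le I/2$. For $i>I/2$ this bound follows from the first one, because $m\le R^d$. Since $m\le r^d$, for all $0\le i\le I$,
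\[
\mathrm{law}(Z_i,Y_i)\le\frac Cm\min\Big\{1,\frac r{it}\Big\}\,\pi .
\]
Together with \eqref{gap} and $t\le\sigma$, this yields
\begin{equation}\label{cap}
\sum_{i=0}^I\E\big[\tilde\kappa(Z_i,Y_i)+\sigma t\,\varphi(Z_i)\big]\le C\sigma^2\,\frac rt\,\log\frac{2R}r .
\end{equation}

Write $x_i=g(Z_i)$, so that $|x_i-o|\le CR$. We claim that
\begin{equation}\label{cost}
\E\sum_{i<I}\langle x_{i+1}-x_i,\,Y_{i+1}-Y_i\rangle\le CRt .
\end{equation}
With $P_i$ in place of $Y_i$, this follows from \eqref{sbp} and (G2). That proves the claim when $\delta=0$.

If $\delta>0$, choose $h=Ct$ to bound all the distances $|Y_i-P_i|$ and $|Y_{i\pm1}-P_i|$. Let $\omega_h$ be the function in Lemma \ref{lem:osc}. Split $Y_i-P_i$ into its tangential and normal parts at $P_i$. By (G2), replacing every $P_i$ by $Y_i$ changes the sum by at most
\[
2\delta\sum_{i=0}^I\omega_h(P_i)+CIR\delta^2 .
\]
We have $\omega_h(P_0)\le CR$. For $i\ge1$, the conditional bound on the law of $P_i$ and Lemma \ref{lem:osc} give
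\[
\E\,\omega_h(P_i)\le C(it)^{-d}\,Rt\,(it)^{d-1}=CR/i .
\]
Since $I\le C/\delta$, the expected change is at most $CR\delta\log(6/\delta)\le CRt$. This proves \eqref{cost}.

Sum \eqref{bstep} along the path and apply \eqref{cap} and \eqref{cost}. For $C_1$ large,
\[
\E|b(Y_0)-b(Y_I)|\le C\epsilon^3R+C\epsilon^{-3}r\log(2R/r)\le C\epsilon^3R .
\]
The endpoint $Y_I$ is independent of $Y_0$. Move the constant $\E\, b(Y_I)$ from $b$ to $a$. Jensen's inequality then gives
\begin{equation}\label{bsmall}
\int_{\{z\in S\}}|b(y)|\,d\pi\le C\epsilon^3Rm .
\end{equation}

\textbf{Step 3: Paths in the latent cube.} The set $S^\epsilon=\{\varphi\ge\epsilon\}$ is convex, and has mass at least $2^{-k}m$ by \eqref{mass}. Define $f=a/\varphi$ on it. If $z,z'\in S^\epsilon$ and $\kappa(z,y)=0$, then \eqref{diff} gives
\begin{equation}\label{wf}
w(y)=f(z)+\frac{b(y)-\tilde\kappa(z,y)/\sigma}{\varphi(z)},
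\qquad
w(y)\le f(z')+\frac{b(y)+\kappa(z',y)/\sigma}{\varphi(z')} .
\end{equation}
If also $\kappa(z',y')=0$, then subtraction, symmetry and \eqref{cross} give
\[
\begin{split}
|f(z)-f(z')|\le{}&\frac{\langle g(z)-g(z'),y-y'\rangle+\tilde\kappa(z,y)+\tilde\kappa(z',y')}{\epsilon\sigma}\\
&+\frac{|\varphi(z)-\varphi(z')|}{\epsilon^2}\big(|b(y)|+|b(y')|\big).
\end{split}
\]

Let $U,U'$ be independent and uniform on $S^\epsilon$. Divide the segment between them into $I'=\lceil\sqrt{Rr}/\sigma\rceil$ equal parts. Each division point has density at most $4^k/m$. Give it a partner drawn from the conditional law of $Y$ given $Z$, and sum the last inequality along the segment.

The inner products add up to at most $4Rs/I'$ by \eqref{sbp}. Each $\tilde\kappa$ term has mean at most $C\sigma^2$ by \eqref{gap}. Each increment of $\varphi$ is at most $4/I'$, and \eqref{bsmall} controls the terms in $b$. Thus, for $C_1\ge\epsilon^{-6}$,
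\[
\E|f(U)-f(U')|\le C\epsilon^{-1}\sqrt{Rr}+C\epsilon R\le C\epsilon R .
\]
Put $w_0=\E f(U)$. The equality in \eqref{wf}, with \eqref{gap} and \eqref{bsmall}, now gives
\[
\int_{\{z\in S^\epsilon\}}|w(y)-w_0|\,d\pi\le C\epsilon Rm .
\]
The set $\{z\notin S^\epsilon\}$ contributes at most $2\epsilon Rm$ to $\int\varphi|w|\,d\pi$. By (S1),
\[
\Big|\int\varphi w\,d\pi\Big|\le(2\sigma+s)m\le2\epsilon Rm .
\]
These three estimates imply $|w_0|\int_{S^\epsilon}\varphi\,d\rho\le C\epsilon Rm$, and \eqref{dir} follows.

\textbf{Step 4: From directions to distances.} By (G1), $\Mm\cap B(o_j,2R)$ is covered by $C\eta^{-d}$ sets of diameter at most $\eta R$. In each set that meets the support of $\nu$, choose a point $y_l$ of that support. Let $e_l=(y_l-o_j)/|y_l-o_j|$, with $e_l=0$ if $y_l=o_j$. Every $y$ in that set satisfies
\[
|y-o_j|\le|\langle e_l,y-o_j\rangle|+2\eta R .
\]
Sum \eqref{dir} over $l$, and use $\epsilon=\eta^{d+1}$, $s\le\eta R$ and \eqref{mass}. For every $j$ we get
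\begin{equation}\label{avg}
\int\varphi_j(z)\,|g(z)-y|\,d\pi\le C\eta R\int\varphi_j\,d\rho .
\end{equation}

\textbf{Step 5: From averages to the maximum.} Let $\bar x\in K$ and $\bar y\in\Mm$ be in contact, with $|\bar x-\bar y|=R$. The point $\bar x$ lies in the closure of some $g(S_j)$. By \eqref{avg}, it is within $C\eta R$ of $\Mm$. For small $\eta$ there is therefore $y'\in\Mm$ with $|\bar x-y'|\le R/2$. The definition of $v$ gives
\[
v(\bar y)-v(y')\ge\tfrac12R^2-\tfrac18R^2 .
\]
By \eqref{semi}, the difference remains at least $R^2/4$ if each of the two points is moved within $\Mm$ by at most $R/20$.

Independently draw $W$ and $W'$ from $Q$ conditioned on $B(\bar y,R/40)$ and on $B(y',R/40)$. Divide $\gamma_{W,W'}$ into $I''=\lceil R/r\rceil$ equal parts, and attach a pair $(Z_i,Y_i)$ to each division point. By (G1)--(G3), each pair has law at most $CR^{-d}\pi$, and $|Y_i-Y_{i-1}|\le Cr$. All the $Y_i$ lie in a ball $B_0=B(\bar y,CR)$. For $C_1\ge40$ we have $\delta\le R/40$, so \eqref{semi} yields
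\begin{equation}\label{hole}
\frac{R^2}4\le\E\sum_{i=1}^{I''}\big[v(Y_{i-1})-v(Y_i)\big]
\le CR^{1-d}\int_{\{y\in B_0\}}|g(z)-y|\,d\pi+CRr .
\end{equation}

Let $J$ be the set of $j$ with $\pi(S_j\times B_0)>0$. For $j\in J$, all the data assigned to $S_j$ lie within $4R$ of $B_0$. Since $\sum_j\varphi_j=1$ and $\delta\le R$,
\[
\sum_{j\in J}\int\varphi_j\,d\rho\le\nu\big(B(\bar y,CR)\big)\le CR^d .
\]
By \eqref{avg}, the integral in \eqref{hole} is at most $C\eta R^{d+1}$. Hence $1/4\le C\eta+C/C_1$. This is false for $\eta$ small and $C_1$ large.
\end{proof}

Next we show that the penalty absorbs the local variation. Set $\lambda_0=4C_1$.

\begin{lemma}\label{lem:pen}
Let $\lambda\ge\lambda_0$, and let $\nu,\sigma$ be as in Lemma \ref{lem:main}. Suppose that no move at $(\theta,\pi)$ lowers $\Ll_\nu$ by more than $\sigma^2/N$. Let $R_\pi$ be the essential supremum of $|g_\theta(z)-y|$ under $\pi$. Then
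\[
R_\pi\le2C_1\big(N^{-1/d}+5\sigma\big),\qquad \max_j\Omega_j\le4\sigma+2R_\pi/\lambda .
\]
\end{lemma}

\begin{proof}
The first two moves leave the penalty unchanged, and the second gives (S2). If $|G_j|>2\sigma/N$, then the first move lowers the cost of the fixed coupling $\pi$ by more than $3\sigma^2/(2N)$. It lowers $F_\nu$ by at least as much, so (S1) holds too.

Suppose that $\Omega_j>\sigma$. The third move displaces each output of $h_j$ by at most $\sigma$, so it raises $F_\nu$ by at most $(\sigma R_\pi+\sigma^2/2)/N$. It replaces $\Omega_j$ by $\Omega_j-\sigma$, so it lowers the penalty by at least $\lambda\sigma\Omega_j/(2N)$. Hence $\lambda\Omega_j\le2R_\pi+3\sigma$, which proves the second inequality. Lemma \ref{lem:main} now gives
\[
R_\pi\le C_1\big(N^{-1/d}+5\sigma+2R_\pi/\lambda\big).
\]
The first inequality follows because $2C_1/\lambda\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:land}]
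(a) Fix an optimal coupling $\pi$. The quadratic function
\[
\xi\mapsto\int\tfrac12|g(z)+\varphi_j(z)\xi-y|^2\,d\pi
\]
dominates $F_Q(g+\varphi_j\xi)$ and equals it at $0$. It therefore has a local minimum at $0$, so the integral in (S1) vanishes. Condition (S2) holds for all small $\sigma$. Apply Lemma \ref{lem:main} with $\delta=0$, and let $\sigma\to0$.

(b) Fix an optimal coupling. As $\sigma\to0$, every available move changes $\theta$ by $O(\sigma)$. So Lemma \ref{lem:pen} applies for all small $\sigma$, and in the limit
\[
R_\pi\le2C_1N^{-1/d},\qquad \max_j\Omega_j\le2R_\pi/\lambda .
\]
This proves the $W_\infty$ bound and shows that $\Ll_Q(\theta)\le CN^{-2/d}$.

For the matching lower bound, take any parameter $\theta'$, with points $o_j'$ and penalties $\Omega_j'$. By (G1), $N$ balls of a suitable radius $cN^{-1/d}$ carry at most half of $Q$. Thus
\[
\tfrac c2N^{-1/d}\le W_2\Big(\frac1N\sum_j\delta_{o_j'},Q\Big)
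\le W_2\big((g_{\theta'})_\sharp\rho,Q\big)+\Big(\frac1N\sum_j(\Omega_j')^2\Big)^{1/2}
\le2\sqrt{\Ll_Q(\theta')} .\qedhere
\]
\end{proof}

\subsection{Proof of the Statistical Guarantee in Theorem \ref{thm:stat}}

\begin{proof}
Work on the event of Proposition \ref{prop:match}, and put $\delta=W_\infty(Q_n,Q)$. The function $\delta\log(6/\delta)$ is increasing on $[0,2]$. So for $C_0$ large, every admissible $\sigma$ satisfies $\sigma\ge C_1\delta\log(6/\delta)$.

The loss is nonnegative, and each move lowers it by more than $\sigma^2/N$. This bounds the number of moves. At termination, Lemma \ref{lem:pen} applies with $\nu=Q_n$, and
\[
W_\infty\big((g_{\hat\theta})_\sharp\rho,Q\big)\le R_\pi+\delta\le C\big(N^{-1/d}+\sigma\big).\qedhere
\]
\end{proof}

\subsection{Constructing the bad minima in Proposition \ref{prop:bad}}

\begin{proof}
Let $T$ be uniform on $[-1,1]$. Put $H(t)=t-t^3/6$ and $a=9/10$. Let $Q$ be the law of $H(T)$ and $\mu_*$ the law of $aT$. Since $1/2\le H'\le1$ on $[-1,1]$, the density of $Q$ lies in $[1/2,1]$. The monotone coupling gives
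\[
W_2^2(\mu_*,Q)=\E\big(T^3/6-T/10\big)^2=1/1575 .
\]
Extend $H$ continuously by constants outside $[-1,1]$. Then $u'(x)=x-H(x/a)$ defines a Kantorovich potential on $\R$ for the pair $(\mu_*,Q)$. By duality, every compactly supported distribution $\mu$ satisfies
\begin{equation}\label{lower}
\tfrac12W_2^2(\mu,Q)-\tfrac12W_2^2(\mu_*,Q)\ge\int u\,d(\mu-\mu_*).
\end{equation}

The function $V(\alpha,\beta)=\E\,u(\alpha+\beta T)$ is $C^2$ for $\beta>0$. Its gradient vanishes at $(0,a)$, because $\E H(T)=0$ and $\E[TH(T)]=a/3$. At that point $V_{\alpha\beta}=0$ and
\[
V_{\alpha\alpha}=1-\frac{\E H'(T)}a=\frac2{27},\qquad
V_{\beta\beta}=\frac13-\frac{\E[T^2H'(T)]}a=\frac2{27}.
\]
So $(0,a)$ is a local minimum of $V$. By \eqref{lower}, no mixture of uniform laws on intervals close to $[-a,a]$ has smaller loss than $\mu_*$.

For the gated class, let every branch be $z_2\mapsto a(2z_2-1)$. For the other two classes, take the sawtooth with $p$ equal linear pieces that alternates between $-a$ and $a$. It is a combination of $p+1$ hat functions. It is also a ReLU network of width $p$, with one knot at $-1$ and the others at $1/p,\dots,(p-1)/p$. In each case the generated law is $\mu_*$, and every nearby parameter generates a mixture of the kind just described.
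\end{proof}

\section{Conclusion}

For gated generators with penalized branches, the intrinsic rates of Wasserstein learning do not require a global minimizer. Every local minimum of the population loss is within a constant factor of the best, and local descent on the empirical loss attains the rate $n^{-1/d}$ up to logarithms. For any generator with fine local units, a local minimum can be poor only if the generator varies strongly within one unit. The density need not be smooth.

The results have limits. The errors are bounded in $W_1$, but the training loss is quadratic, and we do not determine the landscape of the $W_1$ loss itself. The second move in Definition \ref{def:descent} is not a gradient step, so Theorem \ref{thm:stat} does not cover plain gradient descent. For continuous generators, the bound depends on the Lipschitz constant of the minimum that is reached. Finally, the constants grow quickly with $d$.

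\appendix
\section{Oscillation of Contact Points}

The following estimate is needed only when $\nu\ne Q$. Let $K$, $u$ and $R$ be as in the proof of Lemma \ref{lem:main}, with $K$ bounded by a constant.

\begin{lemma}\label{lem:osc}
For $x\in\Mm$ and $h>0$, let $\omega_h(x)$ be the supremum of $|\Pi_x(p-p')|$ over all $p,p'\in K$ that are each in contact with some point of $\Mm\cap B(x,h)$. For $y\in\Mm$ and $\ell\ge h$,
\[
\int_{B(y,\ell)}\omega_h\,dQ\le C(R+\ell)\,h\,\ell^{d-1}.
\]
\end{lemma}

\begin{proof}
Choose a constant $c_0$ such that $3\sqrt d\,c_0$ is smaller than the radius in (G4). First let $\ell\le c_0$, and let $\Gamma$ be the chart at $y$. Define
\[
\Psi(w)=\max_{p\in K\cap B(y,R+2\ell)}\Big[\tfrac\Lambda2|w|^2-\tfrac12|p-\Gamma(w)|^2+u(p)\Big].
\]
By (G4), for a large constant $\Lambda$ each function in the maximum is convex. So $\Psi$ is convex, and it is $C(R+\ell)$-Lipschitz on $B(0,3\sqrt d\,\ell)$.

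Let $x=\Gamma(w)\in\Mm\cap B(y,\ell)$, and let $p$ be in contact with $\Gamma(w')\in\Mm\cap B(x,h)$. Then $|w'-w|\le h$, and $p$ attains the maximum at $w'$. Hence
\[
\Lambda w'+D\Gamma(w')^\top\big(p-\Gamma(w')\big)\in\partial\Psi(w').
\]
Replacing $w'$ by $w$ changes this vector by at most $Ch$. The singular values of $D\Gamma$ are at least $1$, so
\[
\omega_h(x)\le\operatorname{diam}\partial\Psi\big(B(w,h)\big)+Ch .
\]

Put $h'=2\sqrt d\,h$. With $e_1,\dots,e_d$ the coordinate vectors, let
\[
\Delta(w)=\sum_{l=1}^d\big[\Psi(w+h'e_l)+\Psi(w-h'e_l)-2\Psi(w)\big].
\]
Subtract from $\Psi$ a supporting affine function at $w$. The result is convex, nonnegative and at most $\Delta(w)$ at the points $w\pm h'e_l$. It is therefore at most $\Delta(w)$ on their convex hull, which contains $B(w,2h)$. So its subgradients on $B(w,h)$ have norm at most $\Delta(w)/h$, and
\[
\omega_h(x)\le2\Delta(w)/h+Ch .
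\]
Second differences telescope when integrated along coordinate lines, which gives
\[
\int_{[-\ell,\ell]^d}\Delta(w)\,dw\le C(R+\ell)h^2\ell^{d-1}.
\]
The density $q$ and the Jacobian of $\Gamma$ are bounded, so the lemma holds for $\ell\le c_0$.

If $h\le c_0<\ell$, cover $\Mm$ by a bounded number of balls of radius $c_0$ centred on $\Mm$ and add the estimates. If $h>c_0$, the pointwise bound $\omega_h\le2(R+h)$ suffices.
\end{proof}

\end{document}
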